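# Profile likelihood meta-analysis with a dominant study: A logarithmic law for the critical value and a rate-optimal remedy

Claude

*Autonomous unpublished manuscript*

## Abstract

Bartlett-type corrections protect profile likelihood intervals in random-effects meta-analysis against having few studies. This study asks whether they also protect against one study being too large. For generalized linear mixed models with normal, binomial, Poisson, or gamma outcomes, they do not. Let $\rho$ be the largest study's share of the total sample size. Over any fixed bounded parameter region, the smallest valid critical value of the profile likelihood ratio statistic is $\log\{1/(1-\rho)\}+O(1)$, where the remainder is bounded uniformly in the number of studies and in all their sizes. The worst-case coverage of Bartlett-corrected intervals therefore tends to zero as $\rho\to1$. Bounding the between-study variance below by $1/m$, where $m$ is the combined size of the other studies, removes the logarithm. The resulting confidence set admits one critical value for all designs, and its length has the smallest order attainable by any valid procedure. We also give conditions under which the chi-squared calibration holds uniformly down to zero heterogeneity.

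**Keywords:** Bartlett correction, generalized linear mixed model, meta-analysis, profile likelihood, unequal study sizes.

## 1 Introduction

Study sizes in a meta-analysis can differ by several orders of magnitude, as when a national registry is pooled with small cohorts. A large study is usually regarded as harmless, because its own estimate is precise and nearly normal. The objective of this study is to determine what such a study does to likelihood-based intervals for the overall effect.

The profile likelihood (PL) interval of Hardy and Thompson [1] has been refined in several ways under the normal–normal model [2–4]. Michael [5] recently supplied a term missing from the Bartlett factor of Noma [2]. Hanada and Sugimoto [6] carried Noma's factor over to generalized linear mixed models (GLMMs), obtaining the profile likelihood interval with simplified Bartlett correction (PLSBC). Their motivation is the damage that a small study can cause, and their theory keeps each study's share of the sample fixed. This leaves the opposite question open: how must the calibration depend on those shares?

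Simulations have shown that unequal sizes distort Wald-type and Hartung–Knapp intervals [7], and exact intervals exist under the normal–normal model [8]. Likelihood ratios at zero variance have a classical asymptotic theory [9], and recent work treats score statistics uniformly near that boundary [10, 11]. To our knowledge, no previous result controls the profile likelihood ratio over all configurations of study sizes, even for normal outcomes.

This study determines the required critical value up to an additive constant, for every number of studies and all four outcome distributions in [6]. The mechanism resembles the unbounded likelihood of normal mixtures [12]. Keeping a variance away from zero is also a familiar device [13, 14]. The new points are the logarithmic law, the level at which the variance should be bounded, and the optimality of the resulting confidence set.

Section 2 specifies the model, Section 3 states the results, and Section 4 gives a numerical example. Section 5 concludes. Auxiliary results and proofs are collected in the Appendix.

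## 2 Random-effects meta-analysis with unequal study sizes

### 2.1 Exponential-family model for aggregate data

Consider $K\ge2$ independent studies with effects $\theta_k=\beta+V_k$, where $V_k\sim N(0,t)$ and $t=\tau^2\ge0$. Given $\theta_k=\theta$, the study mean $\bar Y_k$ has mean $\mu(\theta)$ and density
$$
f_k(\theta)=\exp[n_k\{\bar y_k\eta(\theta)-b(\theta)\}]
$$
with respect to a measure free of $\theta$. We consider four families.

| Outcome and link | $\eta(\theta)$ | $b(\theta)$ | $\mu(\theta)$ |
|---|---|---|---|
| Normal, identity | $\theta$ | $\theta^2/2$ | $\theta$ |
| Binomial, logit | $\theta$ | $\log(1+e^\theta)$ | $e^\theta/(1+e^\theta)$ |
| Poisson, log | $\theta$ | $e^\theta$ | $e^\theta$ |
| Gamma, log | $-e^{-\theta}$ | $\theta$ | $e^\theta$ |

Known dispersions and exposures are absorbed into $n_k$, which need be an integer only for binomial outcomes. The first row is the normal–normal model with within-study variances $1/n_k$.

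A *design* is a choice of $K$ and $n_1\ge\dots\ge n_K\ge2$. Define
$$
m=\sum_{k\ge2}n_k,\qquad R=\frac{n_1}{m},\qquad \rho=\frac{n_1}{n_1+m},\qquad \Lambda=\log\frac1{1-\rho}=\log(1+R).
$$

### 2.2 Profile likelihood and its Bartlett corrections

Write $\xi=(\beta,t)$, and let $L_k(\xi)$ be the average of $f_k(\theta)$ over $\theta\sim N(\beta,t)$. Put $L=\prod_kL_k$, $\ell_k=\log L_k$, and $\ell=\log L$.

Fix any $B\ge2$. Except in Proposition 1, the likelihood is maximized over $\Xi=[-B,B]\times[0,B]$, and the true value $\xi_0=(\beta_0,t_0)$ lies in $\Xi_0=[-B+1,B-1]\times[0,B-1]$. Probabilities under $\xi_0$ are denoted by $P_0$.

The PL and PLSBC statistics are
$$
T(\beta_0)=2\Big\{\sup_{\beta,t}\ell(\beta,t)-\sup_t\ell(\beta_0,t)\Big\},\qquad
T_{SBC}(\beta_0)=\frac{T(\beta_0)}{1+2C_{SBC}},
$$
where
$$
C_{SBC}=\frac{\sum_k(\sigma_k^2+\tilde t)^{-3}}{\sum_k(\sigma_k^2+\tilde t)^{-1}\sum_k(\sigma_k^2+\tilde t)^{-2}}.
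$$
Here $\tilde t$ maximizes $\ell(\beta_0,t)$, and $\sigma_k^2>0$ is a known or estimated within-study variance. Both statistics are compared with $q_\alpha$, the upper $\alpha$ quantile of $\chi_1^2$.

Since $C_{SBC}\le1$, the correction factor never exceeds 3. The complete normal–normal factor of [5] is smaller still.

## 3 Interval estimation with a dominant study

### 3.1 The smallest valid critical value

The first result shows that adding subjects to a single study can destroy coverage.

**Proposition 1.** *Let the likelihood be maximized over all $\beta\in\mathbb R$ and $t\ge0$. Fix $K$, $n_2,\dots,n_K$, $\beta_0$, and $t_0>0$. Then*
$$
T(\beta_0)=\log n_1+O_p(1)\qquad(n_1\to\infty).
$$

The main result quantifies this failure for every design. Constants in the theorems may depend on the outcome family and on $B$, but never on the design.

**Theorem 1.** *For each $\varepsilon\in(0,1)$ there is a constant $A_\varepsilon$ such that, for every design:*

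1. *$P_0\{T(\beta_0)>\Lambda+A_\varepsilon\}\le\varepsilon$ for all $\xi_0\in\Xi_0$;*
2. *$P_0\{T(\beta_0)<\Lambda-A_\varepsilon\}\le\varepsilon$ for all $\xi_0\in\Xi_0$ with $t_0=\varepsilon/m$.*

*Consequently, the smallest critical value $q_\alpha^*$ that gives coverage at least $1-\alpha$ throughout $\Xi_0$ satisfies*
$$
\sup_{\mathrm{designs}}\Big|q_\alpha^*-\log\frac1{1-\rho}\Big|<\infty .
$$

The proofs are given in Appendix B. By part 2, the worst-case coverage of PL, PLSBC, and any other correction by a bounded factor tends to zero whenever $\rho\to1$, however many studies there are. By part 1, a dominant study is the only feature of the design that can make the critical value diverge. Sizes spread over arbitrarily many scales add only a bounded amount.

The logarithm has a simple interpretation. At $t=0$, the likelihood has a peak of width $n_1^{-1/2}$ near the effect of the first study. The other studies locate $\beta$ only to within $m^{-1/2}$, so they cannot rule out this peak when $t_0$ is of order $1/m$. Its relative height is the ratio of the two widths, $\sqrt R$.

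### 3.2 A floor for the between-study variance

This interpretation suggests excluding variances below $1/m$. Let $T_F(\beta)$ be defined as $T(\beta)$, with both suprema restricted to $t\ge1/m$. Put
$$
r(t)=\Big\{\sum_{k=1}^K\frac1{1/n_k+t+1/m}\Big\}^{-1/2}.
$$

**Theorem 2.** *Let $0<\alpha<1/3$.*

1. *There is a constant $c_\alpha$ such that $\mathcal I_F=\{\beta\in[-B,B]:T_F(\beta)\le c_\alpha\}$ has coverage at least $1-\alpha$ for every design and every $\xi_0\in\Xi_0$.*
2. *For each $\varepsilon>0$ there is a constant $J$ such that $P_0\{\operatorname{diam}\mathcal I_F>Jr(t_0)\}\le\varepsilon$ for every design and every $\xi_0\in\Xi_0$.*
3. *There is a constant $a_\alpha>0$ such that, for every design, any confidence set $\mathcal I$ with coverage at least $1-\alpha$ on $\Xi_0$ satisfies*
$$
\sup_{|\beta_0|\le1}P_0\{\operatorname{diam}\mathcal I\ge a_\alpha r(t_0)\}\ge1-3\alpha
\qquad\text{for each }t_0\in[0,B-3/2].
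$$

Thus the floored set attains the optimal order of length at each level of heterogeneity, without knowing that level.

Because $(2m)^{-1/2}\le r(0)\le(2/m)^{1/2}$, the attainable precision under exact homogeneity is of order $m^{-1/2}$ rather than $(n_1+m)^{-1/2}$. Once one study is as large as all the others together, enlarging it can improve a valid interval by at most a constant factor.

The constant $c_\alpha$ is not explicit. For a given design, one may instead use the largest $(1-\alpha)$ quantile of $T_F(\beta_0)$ over the two-dimensional set $\Xi_0$, which can be approximated by simulation. This quantile is at most $c_\alpha$, so part 2 still applies.

### 3.3 Uniform validity of the chi-squared calibration

**Theorem 3.** *Consider a sequence of designs such that*
$$
\rho\to0\qquad\text{and}\qquad\frac1K\sum_{k=1}^K\min(n_k^2,K)\to\infty. \tag{1}
$$
*Then, uniformly over $\xi_0\in\Xi_0$, $T(\beta_0)$ converges in distribution to $\chi_1^2$, and $T_F(\beta_0)-T(\beta_0)\to0$ in probability. The same limit holds for $T_{SBC}(\beta_0)$ if the quantities $n_k\sigma_k^2$ are bounded away from zero and infinity.*

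Under (1), the floor therefore costs nothing asymptotically. The second condition holds, for example, if the median study size diverges, however slowly.

That condition cannot simply be dropped. Take Poisson studies of a common fixed size, with mean count $\lambda$ and $t_0=0$. The scores for $\beta$ and $t$ have correlation $(1+2\lambda)^{-1/2}$. The limit of $T$ is the squared distance from a standard bivariate normal vector to an oblique ray, minus its squared distance to a half-plane [9]. On a wedge of positive angle this equals the squared length of the vector, so its tail is heavier than that of $\chi_1^2$.

## 4 Numerical example

Consider normal outcomes with $\sigma_k^2=1/n_k$, a fixed common size $n_2=\dots=n_K$, and $K\to\infty$. Fix $R\ge1$, and take $\beta_0=0$ and $t_0=(4-1/R)/m$. Then $X=\sqrt m\,\bar Y_1\sim N(0,4)$ is independent of $Y=m^{-1/2}\sum_{k\ge2}n_k\bar Y_k$, which is asymptotically standard normal.

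With $u=\sqrt m\,\beta$ and $v=m(t+1/n_1)$, direct expansion gives
$$
-2\ell=\log v+\frac{(X-u)^2}{v}+(Y-u)^2+\text{constant}+o_p(1)
$$
uniformly on bounded sets. By Lemma 5 in the Appendix, the constrained estimate of $v$ is bounded in probability, so it equals $\max(X^2,1/R)+o_p(1)$. Comparing it with the point $(u,v)=(X,1/R)$ yields
$$
T(0)\ge\log(RX^2)+1-X^2+2XY+o_p(1),\qquad C_{SBC}\le\frac1{1+X^2}+o_p(1).
$$
The limiting coverage of PLSBC is therefore at most
$$
E\,\Phi\left[\frac{q_\alpha\{1+2/(1+X^2)\}-\log(RX^2)-1+X^2}{2|X|}\right].
$$

For a nominal 95% interval, numerical quadrature gives approximately 0.88, 0.74, and 0.53 at $R=10^2$, $10^3$, and $10^4$. The deterioration is slow, but substantial when a registry is pooled with small cohorts. In the simulation designs of [6], $R$ never exceeds 2.5.

## 5 Conclusion

This study showed that a dominant study shifts the critical value of the profile likelihood ratio by $\log\{1/(1-\rho)\}$, which no bounded Bartlett factor can offset. Restricting the between-study variance to at least $1/m$ removes the shift and yields confidence sets of optimal order of length.

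The three theorems concern an overall effect, known dispersions, and a bounded parameter region. Extensions to meta-regression and to event rates tending to zero remain open, as does the best value of $c_\alpha$.

## References

1. Hardy RJ, Thompson SG. A likelihood approach to meta-analysis with random effects. *Stat Med* 1996;15:619–629.
2. Noma H. Confidence intervals for a random-effects meta-analysis based on Bartlett-type corrections. *Stat Med* 2011;30:3304–3312.
3. Guolo A. Higher-order likelihood inference in meta-analysis and meta-regression. *Stat Med* 2012;31:313–327.
4. Kosmidis I, Guolo A, Varin C. Improving the accuracy of likelihood-based inference in meta-analysis and meta-regression. *Biometrika* 2017;104:489–496.
5. Michael H. Bartlett adjustment for Gaussian random effects meta-analysis. arXiv:2606.14837, 2026.
6. Hanada K, Sugimoto T. Random-effects meta-analysis via generalized linear mixed models: A Bartlett-corrected approach for few studies. arXiv:2508.08758, 2025.
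7. IntHout J, Ioannidis JPA, Borm GF. The Hartung–Knapp–Sidik–Jonkman method for random effects meta-analysis is straightforward and considerably outperforms the standard DerSimonian–Laird method. *BMC Med Res Methodol* 2014;14:25.
8. Michael H, Thornton S, Xie M, Tian L. Exact inference on the random-effects model for meta-analyses with few studies. *Biometrics* 2019;75:485–493.
9. Self SG, Liang KY. Asymptotic properties of maximum likelihood estimators and likelihood ratio tests under nonstandard conditions. *J Am Stat Assoc* 1987;82:605–610.
10. Ekvall KO, Bottai M. Uniform inference in linear mixed models. arXiv:2507.19633, 2025.
11. Shedden M, Ekvall KO. Near-boundary asymptotics for profile score statistics. arXiv:2610.33912, 2026.
12. Kiefer J, Wolfowitz J. Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Ann Math Stat* 1956;27:887–906.
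13. Hathaway RJ. A constrained formulation of maximum-likelihood estimation for normal mixture distributions. *Ann Stat* 1985;13:795–800.
14. Chung Y, Rabe-Hesketh S, Choi IH. Avoiding zero between-study variance estimates in random-effects meta-analysis. *Stat Med* 2013;32:4071–4089.
15. Li P, Yau ST. On the parabolic kernel of the Schrödinger operator. *Acta Math* 1986;156:153–201.
16. Ibragimov IA, Has'minskii RZ. *Statistical Estimation: Asymptotic Theory.* Springer, 1981.
17. Low MG. On nonparametric confidence intervals. *Ann Stat* 1997;25:2547–2554.

# Appendix

Appendix A establishes bounds that hold uniformly in the study sizes, and Appendix B proves the main results. Lemma 2 is a Harnack-type inequality in the spirit of [15]. Lemma 5 adapts the likelihood ratio method of [16]. The lower bound in Theorem 2 uses a standard mixture argument, as in [17].

## A Auxiliary results

The positive constants $A$ and $a$ may change from line to line but do not depend on the design or on $\xi_0$. The symbols $O_p$ and $o_p$ refer to arbitrary sequences of designs and true values. To prove a uniform statement, it suffices to show that every such sequence has a subsequence along which it holds.

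Write
$$
\delta=1/m,\qquad w_k(t)=(1/n_k+t)^{-1},\qquad S_j(t)=\sum_kw_k(t)^j,\qquad Z(\xi)=L(\xi)/L(\xi_0).
$$
A superscript minus means that study 1 is omitted. For $k\ge2$ we have $w_k\ge n_k/(1+mt)$ and $w_k\ge w_1n_k/n_1$. Hence $S_1^-(t)\ge1/(\delta+t)$ and $w_1/S_1\le\rho$. In particular,
$$
S_1^-(t)\ge w_1(t)/2\qquad\text{if }t\ge\delta\text{ or }\rho\le1/2. \tag{2}
$$

In Lemmas 1 and 3, parameters range over any fixed compact subset of $\mathbb R\times[0,\infty)$. The index $k$ is dropped in single-study proofs.

### A.1 Bounds for a single study

**Lemma 1.** *Under $P_\xi$, with $w_k=w_k(t)$ and fixed $i,j\ge0$ and $p\ge1$:*

(a) $\|\partial_\beta^i\partial_t^jL_k/L_k\|_p\le Aw_k^{i/2+j}$ *and* $\|\bar Y_k-\mu(\beta)\|_p\le Aw_k^{-1/2}$;

(b) $|E(\partial_\beta\ell_k\,\partial_t\ell_k)|\le Aw_k$;

(c) $\sup_cP_\xi(|\bar Y_k-c|\le h)\le A\{w_k(h^2+1/n_k)\}^{1/4}$ *for all $h>0$.*

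*Proof.* (a) The single-study likelihood satisfies the heat equation $\partial_tL=\frac12\partial_\beta^2L$. Differentiating either the outcome density or the normal density gives
$$
\frac{\partial_\beta^iL}{L}=E\Big[\frac{f^{(i)}(\theta)}{f(\theta)}\Bigm|\bar Y\Big]=t^{-i/2}E\big[\mathrm{He}_i(V/\sqrt t)\mid\bar Y\big], \tag{3}
$$
where $\mathrm{He}_i$ is the Hermite polynomial and the last form requires $t>0$.

Given $\theta$, the $j$th cumulant of $\bar Y$ is bounded by $An^{1-j}e^{A|\theta|}$. Thus $\bar Y-\mu(\theta)$ has conditional $L^p$ norm at most $An^{-1/2}e^{A|\theta|}$. Since $(\log f)'=n\eta'(\bar Y-\mu)$, it follows that $\|f^{(i)}/f\|_p\le An^{i/2}$. Conditional Jensen's inequality bounds the norm of (3) by $A\min(n,1/t)^{i/2}\le Aw^{i/2}$. Also $\|\mu(\theta)-\mu(\beta)\|_p\le A\sqrt t$, which gives the second bound.

(b) Put $\iota=\eta'\mu'$ and $\lambda=\{1+nt\iota(\beta)\}^{-1}$, so that $\lambda n\le Aw$. Average the two forms of (3), for $i=1$, with weights $\lambda$ and $1-\lambda$. This gives
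$$
\partial_\beta\ell=\lambda n\eta'(\beta)\{\bar Y-\mu(\beta)\}+\lambda nE(D\mid\bar Y),
$$
where
$$
D=\{\eta'(\theta)-\eta'(\beta)\}\{\bar Y-\mu(\theta)\}-\eta'(\beta)\{\mu(\theta)-\mu(\beta)-\mu'(\beta)V\}.
$$
We have $\|D\|_2\le A(\sqrt{t/n}+t)\le A/w$. Moreover, $\operatorname{Cov}(\bar Y,\partial_t\ell)=\partial_tE\bar Y$ is bounded and $\|\partial_t\ell\|_2\le Aw$. These facts prove (b).

(c) Put $\epsilon^2=w(h^2+1/n)$. We may assume $\epsilon\le1/2$, so that $tw\ge3/4$. By Chebyshev's inequality, $|\bar Y-\mu(\theta)|\le\sqrt{\epsilon/w}$ except with probability $A\epsilon$. When this holds, $|\bar Y-c|\le h$ implies $|\mu(\theta)-c|\le2\sqrt{\epsilon/w}$. Because $\mu'(\theta)\ge e^{-|\theta|}/4$, the density of $\mu(\theta)$ is at most $A/\sqrt t$. The total probability is therefore at most $A\sqrt\epsilon$. ∎

**Lemma 2.** *Let $\kappa_k=n_k\bar Y_k+1$ for Poisson outcomes and $\kappa_k=n_k+1$ otherwise, so that $E_0\kappa_k\le An_k$. For all $\beta$ and $0\le t\le\delta$,*
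$$
2\{\ell_k(\beta,t)-\ell_k(\beta,\delta)\}\le\min\{\kappa_k\delta,\ 1+\log^+(\kappa_k\delta)\}.
$$

*Proof.* For normal and binomial outcomes, $f''/f\ge(\log f)''\ge-n$. In the other two cases,
$$
f''/f=(x-y)^2-x\ge-y-1/4,
$$
with $(x,y)=(ne^\theta,n\bar Y)$ for Poisson outcomes and $(x,y)=(n\bar Ye^{-\theta},n)$ for gamma outcomes. Since also $\mathrm{He}_2\ge-1$, equation (3) gives $2\partial_t\ell\ge-\min(\kappa,1/t)$. Integration over $[t,\delta]$ completes the proof. ∎

**Lemma 3.** *Let $H_k=\int\sqrt{L_k(\xi)L_k(\xi')}$ be the Hellinger affinity, where $t\ge t'$, and let $\psi(x)=\min(x^2,|x|)$. Then*
$$
-\log H_k\ge a\Big\{w_k(t)(\beta-\beta')^2+\psi\Big(\log\frac{w_k(t')}{w_k(t)}\Big)\Big\}.
$$

*Proof.* Write $w=w(t)$, $w'=w(t')$, $d^2=w(\beta-\beta')^2$, and $x=\log(w'/w)$.

*Distant parameters.* For every event $G$, we have $H\le P_\xi(G)^{1/2}+P_{\xi'}(G^c)^{1/2}$.

First let $G$ be the event that $\bar Y$ lies on the same side of $\mu\{(\beta+\beta')/2\}$ as $\mu(\beta')$. Use the normal tail bound for $|V|>|\beta-\beta'|/4$, and the conditional Chernoff bound on its complement. Both error probabilities are at most $Ae^{-ad^2}$, so $H\le Ae^{-ad^2}$.

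Next let $G=\{|\bar Y-\mu(\beta')|\le(ww')^{-1/4}\}$. Lemma 1(a) gives $P_{\xi'}(G^c)\le Ae^{-x/2}$, and Lemma 1(c) gives $P_\xi(G)\le Ae^{-x/8}$.

Together these bounds give $H\le Ae^{-a(d^2+x)}$. This proves the lemma when $d^2+x$ exceeds a sufficiently large constant.

*Nearby parameters.* When $d^2+x$ is bounded, put $u=\sqrt{w'}(\beta-\beta')$ and $v=w'(t-t')$. Then $u^2+v^2$ is comparable to $d^2+x^2$. If the lemma fails, there is a sequence along which the total variation distance is $o(|(u,v)|)$.

Let $\chi_\omega(u,v)$ be the characteristic function, at $\omega$, of $\sqrt{w'}\{\bar Y-\mu(\beta')\}$ under the parameter indexed by $(u,v)$. By Lemma 1(a), its derivatives in $(u,v)$ up to order two are uniformly bounded on compact subsets of $\mathbb R\times[0,\infty)$.

Pass to a subsequence along which $\beta'$, $t'$, $w'/n$, and $n\in[2,\infty]$ converge. The laws then converge, as described below, and by the Arzelà–Ascoli theorem $\chi_\omega$ converges locally in $C^1$. If $(u,v)$ has a nonzero limit point, the limiting family is not identifiable. Otherwise, its characteristic function has a directional derivative at the origin that vanishes for every $\omega$. We exclude both possibilities.

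If $w'\to\infty$, the limiting law is normal, with mean $\mu'(\beta')u$ and variance $\mu'(\beta')^2v$ plus a constant. Neither possibility occurs.

If $w'$ is bounded, the limit is an affine image of the original model with size $n\in[2,\infty]$. Here $n=\infty$ means that $\bar Y=\mu(\theta)$ and $t'>0$. Put $\nu_j=E\mu(\theta)^j$. Then $E\bar Y=\nu_1$, and in the four families $E\bar Y^2$ equals, respectively,
$$
\nu_2+1/n,\qquad \nu_2+(\nu_1-\nu_2)/n,\qquad \nu_2+\nu_1/n,\qquad \nu_2+\nu_2/n.
$$
As $n\ge2$, it suffices to show that $(\beta,t)\mapsto(\nu_1,\nu_2)$ is injective with nonsingular derivative.

Its Jacobian is $\mu'(\beta)^3>0$ at $t=0$. For $t>0$, it is
$$
t^{-1}\{E\mu'(\theta)\}^2\operatorname{Cov}_*\{V,\mu(\theta)\}>0,
$$
where the star denotes weighting by $\mu'(\theta)$. Each level set of $\nu_1$ is a graph over $t\in[0,\infty)$, and the positive Jacobian makes $\nu_2$ strictly increasing along it. This proves injectivity. ∎

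**Lemma 4.** *Suppose that $n_1\to\infty$ and $\xi_0$ is bounded. With probability tending to one, $M=\int f_1(\theta)\,d\theta$ is finite and, for some $U=O_p(1)$, the density $\bar f=f_1/M$ satisfies*
$$
\bar f(\theta_1)\ge\sqrt{n_1}/U,\qquad \bar f(\theta)\le U\sqrt{n_1}\,e^{-\sqrt{n_1}|\theta-\theta_1|}\quad\text{for all }\theta.
$$

*Proof.* The function $g(u)=\log\{f_1(\theta_1+u/\sqrt{n_1})/f_1(\theta_1)\}$ is concave. Taylor expansion gives
$$
g(u)=uN-\iota(\theta_1)u^2/2+o_p(1)
$$
locally uniformly, where $N$, $\iota(\theta_1)$, and $1/\iota(\theta_1)$ are $O_p(1)$. Hence $1/\int e^g=O_p(1)$.

For large fixed $J$, the inequalities $g(\pm J)\le-J$ eventually hold with probability arbitrarily close to one. Concavity then gives $g(u)\le-|u|$ for $|u|\ge J$. Thus $\sup_u\{g(u)+|u|\}=O_p(1)$, and both bounds follow. ∎

### A.2 A uniform bound for the likelihood ratio

Define
$$
s(t)=\int_{t_0}^t\sqrt{S_2(x)}\,dx,\qquad
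\mathcal N_J=\{\xi:\ |s(t)|\le J,\ \sqrt{S_1(t_0)}\,|\beta-\beta_0|\le J\}.
$$
Let $\Xi^*=\Xi$ if $\rho\le1/2$, and $\Xi^*=\{\xi\in\Xi:t\ge\min(t_0,\delta)\}$ otherwise. The next lemma also allows $K=1$, with $\rho=1$ and $\delta=\infty$.

**Lemma 5.** *Uniformly in the design and in $\xi_0\in\Xi_0$, we have $\sup_{\Xi^*}Z=O_p(1)$. For each $\varepsilon>0$ there is a constant $J$ such that*
$$
P_0\Big(\sup_{\Xi^*\setminus\mathcal N_J}Z>\varepsilon\Big)\le\varepsilon.
$$
*Both statements also hold with $\{\beta_0\}\times[0,B]$ in place of $\Xi^*$.*

*Proof.* **Step 1: decay of the affinity.** Put $x_k=|\log\{w_k(t)/w_k(t_0)\}|$, $\Psi(t)=\sum_k\psi(x_k)$, and $\Delta=|t-t_0|$. Since $x_k\ge\log\{1+\Delta w_k(t)\}$, almost everywhere
$$
|\Psi'(t)|\ge\sum_kw_k(t)\min\{1,\Delta w_k(t)\}\ge\min\{\sqrt{S_2(t)},\ \Delta S_2(t)\}.
$$
Also $|d\log w_k/ds|\le1$, so each weight changes by at most a factor $e$ over one unit of $s$. Hence $|s(t)|\ge1$ implies $\Delta\sqrt{S_2(t)}\ge1/e$.

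As $\Psi$ increases away from $t_0$, it follows that $\Psi(t)\ge(|s(t)|-1)/e$. Lemma 3 now gives
$$
H(\xi):=E_0Z(\xi)^{1/2}\le A\exp\big[-a\{|s(t)|+S_1(t\vee t_0)(\beta-\beta_0)^2\}\big]. \tag{4}
$$

**Step 2: a bound on each cell.** For an integer $j$, call $\{\xi\in\Xi^*:j\le s(t)\le j+1\}$ layer $j$. If it is nonempty, let $t_j$ be its smallest variance, and put
$$
\Gamma_j=\max\{1,w_1(t_j)/w_1(t_0)\},\qquad u=\sqrt{S_1(t_j)}(\beta-\beta_0).
$$
For $t_j<t_0$, the ratio $w_k(t_j)/w_k(t_0)$ is largest at $k=1$. Thus $S_1(t_j)\le\Gamma_jS_1(t_0)$ in every layer.

Cover the layer by those cells $Q_{ij}=\{i\le u\le i+1,\ 0\le s-s(t_j)\le1\}$ that meet it. All cells lie in a fixed compact parameter set.

On a cell, $\partial_u\ell$ and $\partial_s\ell$ have bounded moments of each order under $P_\xi$, by Lemma 1(a) and the Marcinkiewicz–Zygmund inequality. The same holds for $\partial_u\partial_s\ell$, because $\sum_kw_k^{3/2}\le\sqrt{S_1S_2}$.

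Apply the unit-square inequality
$$
\sup|F|\le\iint(|F|+|F_u|+|F_s|+|F_{us}|)\,du\,ds
$$
to $F=Z^{1/2}$. The integrand is at most $Z^{1/2}W_\xi$, where $E_\xi W_\xi^8\le A$. For any event $G$, repeated use of the Cauchy–Schwarz inequality gives
$$
E_0(Z^{1/2}W_\xi1_G)\le H(\xi)^{1/2}\{E_\xi(W_\xi^41_G)\}^{1/4}\le AH(\xi)^{1/2}P_\xi(G)^{1/8}.
$$
By (4), $H^{1/2}\le A\exp\{-a(|j|+i^2/\Gamma_j)\}$ on $Q_{ij}$. Let $Z_j^*$ be the supremum of $Z$ over layer $j$. Summing over $i$ yields
$$
E_0\{(Z_j^*)^{1/2}1_G\}\le A\,\Gamma_j^{1/2}e^{-a|j|}\sup_{\xi\in\bigcup_iQ_{ij}}P_\xi(G)^{1/8}. \tag{5}
$$

**Step 3: removing the factor $\Gamma_j^{1/2}$.** Suppose that $\Gamma_j>1$. Then $t_j<t_0$, so (2) holds at $t_j$. Compare the first study with the others through
$$
D_j=\bar Y_1-\frac{\sum_{k\ge2}w_k(t_j)\bar Y_k}{S_1^-(t_j)},\qquad
G_j=\{|D_j|>\Gamma_j^{1/4}w_1(t_j)^{-1/2}\}.
$$
The contrast $D_j$ has mean zero under every parameter. On the cells of layer $j$, Lemma 1(a) and (2) give $\|D_j\|_{16}\le Aw_1(t_j)^{-1/2}$. Hence $P_\xi(G_j)\le A\Gamma_j^{-4}$.

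Under $P_0$, condition on studies $2,\dots,K$ and apply Lemma 1(c). Since $w_1(t_0)/n_1\le1/\Gamma_j$, this gives $P_0(G_j^c)\le A\Gamma_j^{-1/8}$.

For $z>0$, put $\epsilon_j=z^{-1/2}e^{-a|j|}$. Apply (5), first with the whole sample space and then with $G_j$, to obtain
$$
P_0(Z_j^*>z)\le A\min\{1,\ \Gamma_j^{1/2}\epsilon_j,\ \Gamma_j^{-1/8}+\epsilon_j\}\le A\epsilon_j^{1/5}. \tag{6}
$$
The last inequality follows by comparing $\Gamma_j$ with $\epsilon_j^{-8/5}$. When $\Gamma_j=1$, the final bound follows directly from (5).

**Step 4: summation.** Summing (6) over $j$ gives $P_0(\sup_{\Xi^*}Z>z)\le Az^{-1/10}$. With $z=\varepsilon$, it also shows that the layers with $|j|>J_0$ contribute arbitrarily small probability when $J_0$ is large.

In the remaining layers, all weights are within a factor $e^{J_0+1}$ of their values at $t_0$. The cell bounds of Step 2 therefore make the contribution of large $|i|$ arbitrarily small. This proves the second statement.

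On the line $\beta=\beta_0$, use $\sup|F|\le\int(|F|+|F_s|)\,ds$ in Step 2. There is no sum over $i$, so the factor $\Gamma_j^{1/2}$ does not arise. ∎

## B Proofs

Let $\phi_t$ denote the $N(0,t)$ density.

### B.1 Proof of Proposition 1

The variables $\sup L^-$, $L^-(\theta_1,0)$, and $L^-(\xi_0)$ are finite and positive, with laws free of $n_1$. Since $L_1(\theta_1,0)=f_1(\theta_1)$ and $L_1\le\sup f_1$, Lemma 4 gives
$$
\sup\ell=\log M+\tfrac12\log n_1+O_p(1).
$$

Now split the integral defining $L_1(\beta_0,t)$ at $|\theta-\beta_0|=|V_1|/2$. On the inner part, $\bar f=o_p(1)$ uniformly. On the outer part, $\phi_t(\theta-\beta_0)\le1/|V_1|$ for every $t$. Hence $\sup_tL_1(\beta_0,t)/M=O_p(1)$.

Also $L_1(\xi_0)/M=\phi_{t_0}(V_1)+o_p(1)$. Therefore $\sup_t\ell(\beta_0,t)=\log M+O_p(1)$, and the result follows. ∎

### B.2 Proof of Theorem 1

*Part 1.* Use the logarithmic bound of Lemma 2 for study 1 and the linear bound for the others. Since $\kappa_1\delta=R\kappa_1/n_1$,
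$$
T(\beta_0)\le\Lambda+2\log\sup_{\xi\in\Xi,\ t\ge\delta}Z+1+\log^+\frac{\kappa_1}{n_1}+\delta\sum_{k\ge2}\kappa_k.
$$
The supremum is $O_p(1)$ by Lemma 5, and the last two terms have bounded expectations.

*Part 2.* If the assertion fails, there are designs and true values with $t_0=\varepsilon\delta$ such that $P_0(T<\Lambda-i)>\varepsilon$ for $i=1,2,\dots$. As $T\ge0$, both $R$ and $n_1$ diverge.

The event $|V_1|\le1$ has probability at least $1-\varepsilon/2$. On this event $(\theta_1,0)\in\Xi$, so
$$
\frac T2\ge\log\frac{f_1(\theta_1)}{L_1(\xi_0)}-\log\frac{L^-(\xi_0)}{L^-(\theta_1,0)}-\log\sup_tZ(\beta_0,t).
$$
Because $L_1(\xi_0)\le M(2\pi t_0)^{-1/2}$, Lemma 4 shows that the first logarithm is at least $\frac12\log R-O_p(1)$. The third is $O_p(1)$ by Lemma 5.

Given $\theta_1$, the expectation of the second logarithm is a Kullback–Leibler divergence. The divergence per unit size satisfies $\mathrm{kl}(\theta,\theta')\le A(\theta-\theta')^2e^{A(|\theta|+|\theta'|)}$. By convexity, the unconditional expectation is at most
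$$
\sum_{k\ge2}n_kE_0\,\mathrm{kl}(\theta_k,\theta_1)\le Amt_0\le A.
$$
The negative part of this log likelihood ratio has expectation at most one, so the second logarithm is also $O_p(1)$.

It follows that $\limsup_iP_0(T<\Lambda-i)\le\varepsilon/2$, a contradiction. The statement about $q_\alpha^*$ follows from the two parts with $\varepsilon<\min(\alpha,1-\alpha)$. ∎

### B.3 Proof of Theorem 2

*Parts 1 and 2.* On $\{\xi\in\Xi:t\ge\delta\}$, define $\tilde Z=L(\xi)/L(\beta_0,t_0\vee\delta)$. Then
$$
T_F(\beta_0)\le2\log\sup\tilde Z,\qquad T_F(\beta)\ge-2\log\sup_t\tilde Z(\beta,t).
$$
It therefore suffices to prove that, whenever $J\to\infty$,
$$
\sup\tilde Z=O_p(1),\qquad\sup_{|\beta-\beta_0|>Jr(t_0)}\tilde Z=o_p(1). \tag{7}
$$
Note that $r(t_0)=S_1(t_0+\delta)^{-1/2}\ge S_1(t_0)^{-1/2}$. Along a subsequence, one of three cases holds.

(i) If $t_0\ge\delta$, then $\tilde Z=Z$, and Lemma 5 gives (7).

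(ii) If $t_0<\delta$ and $R$ is bounded, Lemma 2 gives $\tilde Z\le Z\exp(\delta\sum_k\kappa_k/2)=O_p(1)Z$. Lemma 5 applies again.

(iii) Suppose that $t_0<\delta$ and $R\to\infty$. For $t\ge\delta$, we have $L_1(\beta,t)\le M(2\pi\delta)^{-1/2}$. By Lemma 4 and $V_1=O_p(\sqrt\delta)$, at least half the mass of $\bar f$ lies within $O_p(\sqrt\delta)$ of $\beta_0$. Hence $M\delta^{-1/2}/L_1(\beta_0,\delta)=O_p(1)$.

Lemma 2 also gives $L^-(\xi_0)/L^-(\beta_0,\delta)=O_p(1)$, so $\tilde Z\le O_p(1)Z^-$. Apply Lemma 5 to studies $2,\dots,K$ on $t\ge t_0$. By (2),
$$
S_1^-(t_0)\ge S_1^-(t_0+\delta)\ge S_1(t_0+\delta)/3,
$$
and (7) follows.

*Part 3.* For a small $c\in(0,B^{-1/2})$, put $t'=t_0+c^2\delta$ and $\beta'=cS_1(t')^{-1/2}$. Both $(0,t')$ and $(\beta',t')$ lie in $\Xi_0$, and $\beta'\ge c^2r(t_0)$.

Integrating the score bounds of Lemma 1(a) shows that these two laws are within $Ac$ in total variation. Thus the event $G=\{0\in\mathcal I,\ \beta'\in\mathcal I\}$ satisfies
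$$
P_{(0,t')}(G)\ge1-2\alpha-Ac.
$$

Now average $P_{(\gamma,t_0)}$ over $\gamma\sim N(0,c^2\delta)$. In each component, replace the law of studies $2,\dots,K$ by their law under $(0,t')$. Since $S_1^-\le m$ and $S_2^-\le m^2$, this changes the mixture in total variation by at most
$$
A\,E(|\gamma|\sqrt m+c^2)+P(|\gamma|>1)\le Ac.
$$
After the replacement, the mixture is exactly $P_{(0,t')}$, because $\gamma+V_1\sim N(0,t')$. Consequently,
$$
\sup_{|\gamma|\le1}P_{(\gamma,t_0)}(G)\ge1-2\alpha-Ac.
$$
Choose $c$ with $Ac\le\alpha$, and set $a_\alpha=c^2$. ∎

### B.4 Proof of Theorem 3

Take any sequence of true values, and evaluate $w_k$ and $S_j$ at $t_0$. Since $K\ge1/\rho\to\infty$ and $w_k\ge a$, both $S_1$ and $S_2$ diverge. Use the coordinates
$$
h=(u,v)=\big(\sqrt{S_1}(\beta-\beta_0),\ \sqrt{S_2}(t-t_0)\big).
$$
By Lemma 5, it suffices to study the suprema over $\mathcal N_J$ and then let $J\to\infty$. In these coordinates $\mathcal N_J$ is a bounded rectangle, eventually contained in $\Xi$, on which the weights vary by bounded factors.

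**Step 1: two regimes.** Pass to a subsequence along which one of the following holds.

(i) $t_0\sqrt{S_2}\to\infty$. Set $\mathcal B=\emptyset$. Since $w_k\le1/t_0$, we have $\max_kw_k^2/S_2\to0$.

(ii) $t_0\sqrt{S_2}$ is bounded. Set $\mathcal B=\{k:w_k^2>\sqrt\rho\,S_2\}$. This set has at most $\rho^{-1/2}$ elements, so $\sum_{k\in\mathcal B}w_k/S_1\le\sqrt\rho$.

In either regime, $d_k^2=w_k/S_1+w_k^2/S_2$ satisfies $\sum_kd_k^2=2$ and $\max_{k\notin\mathcal B}d_k\to0$.

**Step 2: local expansion.** Let $\zeta_k$ be the score of study $k$ with respect to $h$ at the origin. Lemma 1(a) gives $\|\zeta_k\|_4\le Ad_k$ and
$$
X_k:=\sqrt{L_k(\xi)/L_k(\xi_0)}-1=\tfrac12h^T\zeta_k+e_k,\qquad\|e_k\|_2\le Ad_k^2,
$$
where $A$ may now depend on $J$.

Along a further subsequence, the covariance of $N=\sum_{k\notin\mathcal B}\zeta_k$ converges to a matrix $I$. By Lyapunov's theorem, $N$ is asymptotically normal with mean zero and covariance $I$. Letting the two parameters in Lemma 3 approach each other shows that the information in study $k$ is at least $a\operatorname{diag}(w_k,w_k^2)$. Thus $I_{11}>0$, and $I$ is positive definite in regime (i).

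Over $k\notin\mathcal B$, we have $\max|X_k|=o_p(1)$ and $\sum X_k^2=\frac14h^TIh+o_p(1)$. Also $E_0X_k=-\frac12E_0X_k^2$. Therefore
$$
2\sum_{k\notin\mathcal B}\log(1+X_k)=h^TN-\tfrac12h^TIh+o_p(1).
$$

For the likelihood ratio $Z_{\mathcal B}$ of the remaining studies, the score bound gives $E_0|Z_{\mathcal B}(u,v)-Z_{\mathcal B}(0,v)|\le A\rho^{1/4}$. Hence
$$
Z(u,v)=Z_{\mathcal B}(0,v)\exp\big(h^TN-\tfrac12h^TIh\big)+o_p(1). \tag{8}
$$

Lemma 1(a) also gives $E_0|Z(h)^{1/4}-Z(h')^{1/4}|^4\le A|h-h'|^4$, and likewise for $Z_{\mathcal B}$. Kolmogorov's criterion yields stochastic equicontinuity, so (8) holds uniformly on $\mathcal N_J$.

**Step 3: the limit of $T$.** In regime (i), $\mathcal N_J$ converges to $[-J,J]^2$ and $Z_{\mathcal B}=1$. Maximizing the quadratic in (8), with and without the restriction $u=0$, gives
$$
T=N^TI^{-1}N-N_2^2/I_{22}+o_p(1),
$$
which converges in distribution to $\chi_1^2$.

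In regime (ii), $S_2\ge aK$ implies $t_0\le AK^{-1/2}$. Hence $w_k\ge a\min(n_k,\sqrt K)$, and (1) gives $S_2/K\to\infty$. By Lemma 1(b),
$$
|\operatorname{Cov}(N_1,N_2)|\le A\sqrt{S_1/S_2}\le A(K/S_2)^{1/4}\to0.
$$
The leading term of (8) therefore factorizes as $F(v)\exp(uN_1-I_{11}u^2/2)$, with $F(0)=1$. The factor $\sup_vF(v)$ cancels between the two suprema. Thus $T=N_1^2/I_{11}+o_p(1)$, which again converges to $\chi_1^2$.

**Step 4: the other statistics.** Raising a variance below $\delta$ to $\delta$ changes $v$ by at most
$$
\delta\sqrt{S_2}\le\frac{(\sum_kn_k^2)^{1/2}}m\le\frac{\sqrt\rho}{1-\rho}\to0.
$$
By equicontinuity, the floor changes both suprema of $Z$ by $o_p(1)$. Without the floor, both are at least one. Hence $T_F-T=o_p(1)$.

Finally, if $n_k\sigma_k^2$ is bounded away from zero and infinity, then
$$
C_{SBC}\le\frac{\max_k(\sigma_k^2+\tilde t)^{-1}}{\sum_k(\sigma_k^2+\tilde t)^{-1}}\le A\rho\to0,
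$$
so $T_{SBC}$ has the same limit as $T$. ∎
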